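# On the Total Number of CG Steps in a Trust Region-CG Algorithm for Nonlinear Ill-posed Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region-cg algorithm of Wang and Yuan adds two safeguards to the truncated Newton-CG method: a trust region, and a cap $m$ on the length of the inner loop. We determine its worst-case total number of CG steps as the noise level $\delta$ tends to zero. The operators considered have a Lipschitz derivative and satisfy a tangential cone condition compatible with the inner tolerance. For $m\le c/\delta$, with $c$ a small constant, the exact order is $\delta^{-2}/m+\delta^{-3/2}$. The lower bound holds for arbitrarily small positive cone constants, for every fixed initial radius, and for all permitted radius updates at once. For small cone constants and $m\approx c/\delta$, the loss is due to the combination of the safeguards. Removing the trust region gives $O(\delta^{-1}\log^2\delta)$ steps, and removing the cap gives $O(\delta^{-1})$ steps if the initial radius is large.

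**Key Words.** Nonlinear ill-posed problems, trust region-cg method, inner iterations, lower complexity bounds

**AMS Subject Classifications:** 65J15, 65J20, 65K10, 65Y20

## 1 Introduction

Iterative solvers for large inverse problems spend most of their time applying the derivative of the forward operator and its adjoint. For a method with an inner conjugate gradient (CG) loop, the natural measure of work is therefore the total number of CG steps.

We consider an equation between real Hilbert spaces with a solution $x^+$ and noisy data:

$$F(x)=y,\qquad \|y_\delta-y\|\le\delta. \tag{1}$$

**Assumption 1.1** *The initial guess $x_1$ lies in the closed ball $\mathcal B$ of radius $R>0$ around $x^+$. The operator $F$ is Fréchet differentiable, and with constants $L,d>0$ it satisfies, for all $x,\hat x\in\mathcal B$,*

$$\|F'(x)\|\le1,\qquad \|F'(x)-F'(\hat x)\|\le L\|x-\hat x\|, \tag{2}$$

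$$\|F(x)-F(\hat x)-F'(\hat x)(x-\hat x)\|\le d\,\|F(x)-F(\hat x)\|. \tag{3}$$

Hanke's truncated Newton-CG method [7] ends the inner loop when the linearized residual has fallen by a factor $\tau\in(0,1)$. It ends the outer loop when $\|F(x_k)-y_\delta\|\le\tilde\omega\delta$, where $\tilde\omega>1$.

**Assumption 1.2** *The parameters satisfy*

$$\omega:=d+(1+d)/\tilde\omega<\tau/2. \tag{4}$$

Wang and Yuan [13] added a trust region to this method, together with a cap *itermax* on the inner loop, which we call $m$. They require $\tau^2>2\omega$, which implies (4). The proof of their Theorem 5.1 treats all trial steps as accepted and untruncated, and arrives at $O(\delta^{-2})$ outer iterations. For linear problems, on the other hand, the optimal number of operator evaluations is of order $\delta^{-1}$, and CG attains it [6, 9]. We ask how far the estimate of [13] can be moved towards this order.

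Under Assumptions 1.1 and 1.2, for small $\delta$ and $m\le c/\delta$, we show that the worst-case number of CG steps has the exact order

$$\frac{\delta^{-2}}{m}+\delta^{-3/2}. \tag{5}$$

The first term is the classical cost of restarting CG [4, 5]. The second term is our main result. It shows that raising the cap from $\delta^{-1/2}$ to $c/\delta$ does not improve the order. We also show that this term disappears when either safeguard is removed, provided that the initial radius exceeds $2R$ and

$$\frac{3d}{1-d}\le(1-\tau_2)(1-\tau^2), \tag{6}$$

where $\tau_2$ is the threshold for reducing the radius.

Logarithmic bounds on the outer iterations of inexact Newton regularizations are given in [8]. In nonconvex optimization, sharp bounds on function evaluations are proved in [2], and upper bounds on Hessian-vector products for a modified trust region method with capped CG in [3]. Rieussec and Bastin [10] study how a small radius reduces truncated CG to a gradient step.

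The closest lower bounds known to us are those of Yudin and Gasnikov [15]. They concern the number of linearizations in Gauss–Newton methods, in classes without the cone condition (3). An oracle bound cannot give (5), because under (6) all our problems can be solved with $O(\delta^{-1})$ operator evaluations. We instead trap the radius and estimate the product of the residual polynomials of all accepted steps.

## 2 A Trust Region-CG Algorithm

Let $J(x)=\|F(x)-y_\delta\|^2$ and $\rho_k=\|F(x_k)-y_\delta\|$. For a trial step $\xi_k$ put

$$Ared_k=J(x_k)-J(x_k+\xi_k),\qquad P_k=J(x_k)-\|y_\delta-F(x_k)-F'(x_k)\xi_k\|^2.$$

**Algorithm 2.1** *(Outer loop)*

*STEP 1. Choose $\Delta_1>0$, $0\le\tau_0<\tau_2<1$ and $0<\tau_3<\tau_4<1<\tau_1$. Set $k=1$.*

*STEP 2. Stop if $\rho_k\le\tilde\omega\delta$. Otherwise compute $\xi_k$ by Algorithm 2.2.*

*STEP 3. If $Ared_k>\tau_0P_k$, accept the step and set $x_{k+1}=x_k+\xi_k$. Otherwise set $x_{k+1}=x_k$. Choose*

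$$\Delta_{k+1}\in\begin{cases}[\Delta_k,\tau_1\Delta_k]&\text{if }Ared_k\ge\tau_2P_k\quad\text{(successful step)},\\ [\tau_3\|\xi_k\|,\tau_4\Delta_k]&\text{otherwise.}\end{cases} \tag{7}$$

*Increase $k$ and return to STEP 2.*

In a fixed outer iteration we drop the index $k$ and write $A=F'(x)$ and $r=y_\delta-F(x)$. The CG iterate $s_j$ minimizes $\|r-As\|$ over $\mathcal K_j=\operatorname{span}\{(A^*A)^iA^*r:0\le i<j\}$. We put $s_0=0$ and $r_j=r-As_j$.

**Algorithm 2.2** *(Inner loop with cap $m\in\mathbb N\cup\{\infty\}$) For $l=1,2,\dots$ compute $s_l$ and make the following tests in order.*

*STEP 1 (boundary exit). If $\|s_l\|\ge\Delta$, return the point of norm $\Delta$ on the segment $[s_{l-1},s_l]$.*

*STEP 2 (tolerance exit). If $\|r_l\|\le\tau\rho$, return $s_l$.*

*STEP 3 (cap exit). If $l=m$, return $s_l$.*

This is the method of [13], whose boundary exit is due to Steihaug [11] and Toint [12]. We omit its additional test for negligible progress, which was never active in the experiments of [13]. We also exclude $\tau_0=\tau_2$, which allows a rejected step to be repeated forever. The predicted reduction in [13] is $P_k/2$; using it amounts to halving $\tau_0$ and $\tau_2$.

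We need the following result of Yuan [14].

**Theorem 2.3** *In finite dimensions, if $A^*A$ is positive definite and $\xi$ is returned at a boundary exit, then*

$$2P\ge\|r\|^2-\|r-Ah\|^2\qquad\text{for all }\|h\|\le\Delta. \tag{8}$$

A *run* is any sequence generated by these rules, with arbitrary choices in (7). Its *work* is $\sum_kl_k$, where $l_k$ is the last value of $l$ in iteration $k$. Let $W(\delta,m)$ be the supremum of the work over all runs on all problems satisfying (1) and Assumption 1.1.

Throughout, $c$ and $C$ denote positive constants that depend only on $d,L,R,\tilde\omega,\tau,\tau_0,\dots,\tau_4$ and $\Delta_1$. The noise level $\delta<1$ is assumed small in terms of the same quantities.

**Theorem 2.4** *Let Assumption 1.2 hold. For $1\le m\le c/\delta$,*

$$c\Big(\frac{\delta^{-2}}m+\delta^{-3/2}\Big)\le W(\delta,m)\le C\Big(\frac{\delta^{-2}}m+\delta^{-3/2}\Big).$$

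*The upper bound holds for all $m\le\infty$. So does the lower bound if $\Delta_1\le c_0R$, where $c_0>0$ is independent of $\Delta_1$ and $R$. For each $\delta$ and $m$ in these ranges, there is a finite-dimensional problem with $y_\delta=y$ on which every run obeys the lower bound.*

## 3 Properties of Algorithm 2.2

Assumptions 1.1 and 1.2 hold from now on. Let $x\in\mathcal B$, $\rho>\tilde\omega\delta$ and $e=x^+-x$. By (3),

$$\|r-Ae\|\le\delta+d(\rho+\delta)\le\omega\rho. \tag{9}$$

Since $r_j\perp A\mathcal K_j$,

$$(r_i,r_j)=\|r_j\|^2\qquad(i\le j). \tag{10}$$

If $\|r_j\|>\tau\rho$, which is the case for all $j<l$, it follows that

$$(r_j,Ae)\ge\|r_j\|(\|r_j\|-\omega\rho)\ge\tfrac12\tau^2\rho^2. \tag{11}$$

In particular $A^*r_j\ne0$, so CG does not break down.

We recall some standard facts [6]. One has $r_j=p_j(AA^*)r$, where $p_j$ has degree $j$ and $p_j(0)=1$. The zeros of $p_j$ lie in $(0,\|A\|^2]$, and those of consecutive polynomials interlace. The step lengths and direction coefficients of CG are positive.

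Write $\xi=(1-\theta)s_{l-1}+\theta s_l$ with $0<\theta\le1$, and put $p=(1-\theta)p_{l-1}+\theta p_l=1-\lambda q$. The CG recurrences give

$$\xi=q(A^*A)A^*r=\sum_{j<l}\gamma_jA^*r_j,\qquad\gamma_j\ge0,\qquad t:=q(0)=\sum_{j<l}\gamma_j. \tag{12}$$

The signs of $p$ at $0$, at the zeros of $p_{l-1}$ and at $+\infty$ alternate. Thus $p$ has $l$ positive zeros, and their reciprocals add up to $t$. Hence $1-t\lambda\le p(\lambda)\le\exp(-t\lambda)$ on $[0,1/t]$, and therefore

$$\begin{gathered}0\le p\le1\quad\text{and}\quad t-t^2\lambda\le q\le t\qquad\text{on }[0,1/t],\\ 1-p^2\le2t\lambda\qquad\text{on }[0,\infty).\end{gathered} \tag{13}$$

The first lemma adapts the monotonicity argument of [7, 13]. It does not use (2).

**Lemma 3.1** *Every trial step satisfies*

$$\|A\xi\|^2\le P\le2t\|A^*r\|^2,\qquad\|\xi\|^2\le tP, \tag{14}$$

$$\|e\|^2-\|e-\xi\|^2\ge\tau(\tau-2\omega)\,t\rho^2, \tag{15}$$

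$$R\|\xi\|\ge\tfrac12\tau^2t\rho^2,\qquad RP\ge\tfrac12\tau^2\rho^2\|\xi\|. \tag{16}$$

*Proof.* Put $\bar r=r-A\xi$. For $j<l$, (10) and convexity give

$$(r_j,\bar r)=(1-\theta)\|r_{l-1}\|^2+\theta\|r_l\|^2\ge\|\bar r\|^2.$$

The case $j=0$ yields $\|A\xi\|^2\le P$. The upper bound on $P$ follows from (13). By (12),

$$\|\xi\|^2=\sum\gamma_j(r_j,r-\bar r)\le\sum\gamma_j(\|r_j\|^2-\|\bar r\|^2)\le tP,$$

and by (11),

$$(e,\xi)\ge\sum\gamma_j\|r_j\|(\|r_j\|-\omega\rho)\ge\tfrac12\tau^2t\rho^2.$$

These estimates give $2(e,\xi)-\|\xi\|^2\ge\sum\gamma_j\|r_j\|(\|r_j\|-2\omega\rho)$, which proves (15). The estimate of $(e,\xi)$ also proves the first part of (16). The second part follows from $P\ge\|\xi\|^2/t$. Q.E.D.

Consequently all iterates and trial points lie in $\mathcal B$, and $\|\xi\|\le2R$ and $\rho\le R+1$.

**Lemma 3.2** *One has $l\le4R/(\tau\rho)$. If $l\ge2$ or $\xi=s_l$, then*

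$$P\ge\Big(\frac{\tau\,l\rho^2}{4\pi R}\Big)^2. \tag{17}$$

*Proof.* Let $j\ge1$ and $N=2j+1$. Define the classical polynomial $\varphi$ of degree $j$ by $\varphi(\sin^2\alpha)=\sin N\alpha/(N\sin\alpha)$. We use the identity

$$\frac{N^2}{\sin^2N\alpha}=\sum_{i=0}^{N-1}\frac1{\sin^2(\alpha+i\pi/N)}.$$

For $0<\alpha\le\pi/2$, one of the angles with $i\ge1$ is within $\pi/N$ of $\pi$. Keeping this term and the term $i=0$, we obtain $\varphi(\lambda)^2\le(1+N^2\lambda/\pi^2)^{-1}$ on $[0,1]$. The minimization property of CG now gives

$$\|r_j\|^2\le\big(r,(I+N^2\pi^{-2}AA^*)^{-1}r\big)=\min_h\Big\{\|r-Ah\|^2+\frac{\pi^2}{N^2}\|h\|^2\Big\}. \tag{18}$$

If $l\ge2$, take $j=l-1$ and $h=e$. Then $\frac34\tau^2\rho^2\le\pi^2R^2/l^2$, which gives the bound on $l$. For $l=1$ that bound follows from $\rho/2\le\|Ae\|\le R$.

Next take $j=\max\{l-1,1\}$ and $h=\vartheta e$, where $\vartheta=(\tau l\rho/(2\pi R))^2\le1$. By (9), $\|r-Ah\|^2\le(1-\vartheta/2)\rho^2$. Since $\|\bar r\|\le\|r_j\|$,

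$$P\ge\vartheta\rho^2/2-\pi^2\vartheta^2R^2/l^2\ge\vartheta\rho^2/4.$$

This is (17). Q.E.D.

**Lemma 3.3** *An unsuccessful step satisfies $P\le C\rho\|\xi\|^2$. Moreover, $\Delta_k\ge c\rho_k$ for all $k$.*

*Proof.* Let $\zeta=\|F(x+\xi)-F(x)-A\xi\|$. By (3) and (14), $\zeta\le\frac d{1-d}\|A\xi\|\le\frac d{1-d}\rho\le\rho$. Together with (2), this gives

$$P-Ared\le3\rho\zeta,\qquad\zeta\le\min\Big\{\frac L2\|\xi\|^2,\ \frac{d\rho}{1-d}\Big\}. \tag{19}$$

The first claim follows. By (16), an unsuccessful step then has $\|\xi\|\ge c\rho$. The second claim follows by induction from (7), since $\rho_k$ is nonincreasing. Q.E.D.

## 4 An Upper Bound for the Work

**Theorem 4.1** *For every $m\le\infty$, every run terminates and has work at most $C(\delta^{-2}/m+\delta^{-3/2})$.*

*Proof.* Fix $\sigma=2^{-i}\rho_1>\delta$, and consider the consecutive iterations with $\sigma/2<\rho_k\le\sigma$. It suffices to bound their work by $C\Gamma$, where $\Gamma=\sigma^{-2}/m+\sigma^{-3/2}$, and then to sum over $i\ge0$. Put

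$$\kappa(\Delta)=\min\{m,\ \sigma^{-1},\ \sigma^{-3/2}\Delta\}.$$

We first check that

$$l_k+\kappa(\Delta_k)\le C\,\Gamma\sigma^{-2}P_k. \tag{20}$$

- At a tolerance exit, $P_k\ge c\sigma^2$, and the left side is at most $C/\sigma$.
- At a cap exit, $P_k\ge cm^2\sigma^4$, and the left side is at most $2m$.
- At a boundary exit, (16) and Lemma 3.3 give $P_k\ge c\sigma^2\Delta_k\ge c\sigma^3$. Hence both $\kappa(\Delta_k)$ and $l_k\le1+C\sigma^{-2}\sqrt{P_k}$ are at most $C\sigma^{-7/2}P_k$.

The sum of $P_k$ over the successful steps is at most $\sigma^2/\tau_2$. So the left side of (20), summed over these steps, is at most $C\Gamma$.

For an unsuccessful step, Lemmas 3.2 and 3.3 give $l_k\le1+C\sigma^{-3/2}\Delta_k\le C\sigma^{-3/2}\Delta_k$. Since also $l_k\le m$ and $l_k\le C/\sigma$, we have $l_k\le C\kappa(\Delta_k)$. Define

$$\Phi(\Delta)=\int_0^\Delta\kappa(s)\,\frac{ds}s.$$

The integrand is nonincreasing. Therefore an unsuccessful step lowers $\Phi(\Delta_k)$ by at least $(1-\tau_4)\kappa(\Delta_k)$, and a successful step raises it by at most $(\tau_1-1)\kappa(\Delta_k)$. The work of the unsuccessful steps is thus at most $C\Gamma+C\Phi(\Delta_{k_0})$, where $k_0$ is the first of the iterations considered.

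It remains to bound $\Phi(\Delta_{k_0})$. At a boundary exit $\Delta_k\le2R$. Hence $\Delta_{k_0}\le\max\{\Delta_1,2\tau_1R\}\tau_1^{\nu}$, where $\nu$ counts the earlier successful steps with a tolerance or cap exit. The former reduce $\rho_k$ by a fixed factor. The latter increase $\rho_k^{-2}$ by at least $cm^2$, by (17). So $\nu\le C\log(2\rho_1/\sigma)+C(m\sigma)^{-2}$, and

$$\Phi(\Delta_{k_0})\le\sigma^{-3/2}+\min\{m,\sigma^{-1}\}\log^+\Delta_{k_0}\le C\Gamma.$$

These bounds apply to every finite part of a run. As $l_k\ge1$, the run terminates. Q.E.D.

## 5 Lower Bounds for the Work

### 5.1 A linear example

The first term of (5) comes from the classical worst case for CG [4, 5]. We include the short argument. For $0<\sigma<1$ let

$$\varphi_\sigma(\lambda)=\mu\,T_m\Big(\frac{1+\sigma^2-2\lambda}{1-\sigma^2}\Big),\qquad\mu=\frac1{\cosh(2m\operatorname{artanh}\sigma)}, \tag{21}$$

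where $T_m$ is the Chebyshev polynomial. Then $\varphi_\sigma(0)=1$.

**Proposition 5.1** *For $m\le c/\delta$ there is a finite-dimensional linear problem with $y_\delta=y$ on which every run has only cap exits and has work at least $c\delta^{-2}/m$.*

*Proof.* Put $\sigma=4\tilde\omega\delta/R$. We may assume that $m\sigma\le1/2$ is as small as needed. For $0\le j\le m$ let

$$\lambda_j=\sigma^2+(1-\sigma^2)\sin^2\frac{j\pi}{2m},\qquad A=\operatorname{diag}(\sqrt{\lambda_j}).$$

Take an initial error of norm $R$ with components proportional to $\sqrt{\epsilon_j}/\lambda_j$, where $\epsilon_0=\epsilon_m=1/2$ and $\epsilon_j=1$ otherwise. Since $\lambda_j\ge j^2/m^2$, the component $j=0$ exceeds $R/2$. Thus $\rho_1>2\tilde\omega\delta$.

We have $\varphi_\sigma(\lambda_j)=(-1)^j\mu$, and $\sum_j(-1)^j\epsilon_j\lambda_j^i=0$ for $0\le i<m$. These are the optimality conditions for $p_m=\varphi_\sigma$. Also $\mu\ge\exp(-3m^2\sigma^2)>\tau$, so there is no tolerance exit. By (16), a boundary exit would require $\Delta\le2R(1-\mu^2)/\tau^2<\Delta_1$.

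The first step is therefore a successful cap step, and it multiplies each error component by $\pm\mu$. The argument repeats, so at least $\log2/(3m^2\sigma^2)$ such steps are needed. Q.E.D.

### 5.2 A nonlinear example

The unknown is $x=(v,u,z)$. The scalar $v$ has to travel a long distance. The vector $u$ makes long trial steps fail, and the vector $z$ makes a sequence of short steps expensive. The coordinates of $u$ become active one after another, an idea familiar from the chain functions of [1].

Fix the constants

$$\begin{gathered}a=\frac d{50},\qquad t^*=\frac{168}a,\qquad K_0=\frac{84}{1-\tau_4},\qquad K_1=\frac{\tau_1K_0}{\tau_2},\qquad V_0=6K_1^2t^*,\\ K=(1+\tau_1)V_0,\qquad b=\frac{K+1}a,\qquad\eta=\frac a{100b^3}.\end{gathered} \tag{22}$$

Note that $a<1/100$. Let $n$ be an integer, large in terms of the fixed parameters.

For $u\in\mathbb R^n$, let $s$ be its distance from the cube $[-1,1]^n$. Put $w(u)=s^2/2$ if $s\le1$, and $w(u)=s-1/2$ otherwise. This function is the Moreau envelope of the distance, so $\nabla w$ is 1-Lipschitz. Moreover, $\|\nabla w\|=\min\{s,1\}$, and $\partial_iw=0$ when $|u_i|\le1$.

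Let $\beta(s)=\cos^2(\pi s/2)$ for $|s|\le1$, and $\beta(s)=0$ otherwise. Define

$$f_0(v,u)=v+a\sum_{i=1}^n\beta(v-i)\sin u_i,\qquad f=f_0+Kw,$$

$$G(v,u,z)=\big(n^{-1/2}f(v,u),\ n^{-1/2}b\,u,\ Bz\big). \tag{23}$$

Here $B=\operatorname{diag}(\sqrt{\lambda_j})$. The starting point is $\bar x=(n,0,\bar z)$. The coordinates of $z$ form two groups.

*Group I.* Put $D=\lfloor n\sqrt{\eta/8}\rfloor$. For $1\le j\le2D$ let

$$\theta_j=\frac{(2j-1)\pi}{2D},\qquad\nu_j=\frac1{4D^2\sin^2(\theta_j/2)},\qquad\lambda_j=n\sin^2\theta_j,\qquad\bar z_j=\frac{\sqrt{\nu_j}}{\lambda_j}.$$

The interpolation formula of M. Riesz [16, Ch. X] states that $\sum\nu_j=1$, and that every trigonometric polynomial $U$ of degree at most $D$ satisfies

$$U'(0)=D\sum_j(-1)^{j+1}\nu_jU(\theta_j). \tag{24}$$

*Group II.* For $1\le j\le n^2$ let $\lambda_j=n\sin^2\frac{(2j-1)\pi}{4n^2}$ and $\bar z_j=n^{-2}$.

We have $\lambda_j\ge n/D^2$ in Group I and $\lambda_j\ge1/(4n^3)$ in Group II. Direct calculation gives

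$$\|\bar x\|\le2n,\quad\|G(\bar x)\|^2\le3n,\quad\|B^2\bar z\|^2\le2,\quad\|G'(\bar x)^*G(\bar x)\|^2\le4. \tag{25}$$

**Lemma 5.2** *There is $c_F>0$, independent of $n$, such that $F(x)=c_Fn^{-3/2}G(2nx/R)$ satisfies (2) and (3) on the whole space.*

*Proof.* At each $v$, at most two of the numbers $\beta(v-i)$ are nonzero, and their sum is at most one. Hence

$$|\partial_vf-1|\le\pi a,\qquad\|\nabla_uf_0\|\le a,\qquad\|\nabla_uf\|\le K+a\le ab,$$

and $\nabla f$ has a Lipschitz constant independent of $n$. With $\Lambda=\operatorname{diag}(n^{-1/2},bn^{-1/2}I,B)$, we obtain $\|(G'(x)-\Lambda)h\|\le5a\|\Lambda h\|$ for all $x$ and $h$.

Integrating along segments gives (3) with the constant $10a/(1-5a)\le d$. Also $\|G'\|\le2\sqrt n$, and $G'$ is $Cn^{-1/2}$-Lipschitz. Thus $\|F'\|\le4c_F/R$, and $F'$ is $4Cc_F/R^2$-Lipschitz. It remains to take $c_F$ small. Q.E.D.

We take $x^+=0$, $y_\delta=y=0$, the initial guess $R\bar x/(2n)$, and

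$$n=\lfloor c_F/(4\tilde\omega\delta)\rfloor.$$

The algorithm commutes with scalings of the unknown and of the residual. We therefore follow it on $G$, starting from $\bar x$ with radius $2n\Delta_1/R$. In these variables $J=\|G\|^2$, and the run does not stop while $\rho^2\ge n/9$.

Apply Lemma 3.1 to $G$ and Lemma 3.2 to $G/(2\sqrt n)$, both with $2n$ in place of $R$. For $\rho^2\ge n/9$ we get

$$t\le36\|\xi\|/\tau^2,\qquad P\ge cm^2/n\ \text{ at a cap exit},\qquad P\ge cn\ \text{ at a tolerance exit}. \tag{26}$$

### 5.3 The radius is trapped

Split $z=z'+z''$ according to whether $\lambda_j\le1/t^*$ or $\lambda_j>1/t^*$. Write $J=J_0+E$, where

$$J_0=\frac{f_0^2+b^2\|u\|^2}n+\|Bz'\|^2,\qquad E=\frac{f^2-f_0^2}n+\|Bz''\|^2.$$

Call a point *regular* if

- (R1) $n/2\le v\le n$;
- (R2) $|u_i|\le12a\max\{i+1-v,0\}$ for all $i<v+1$;
- (R3) $\|B^2z'\|^2\le2$;
- (R4) $E\le K$.

The starting point is regular, with $E(\bar x)\le2t^*$.

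Whenever $f_0\ge n/3$, we have $E\ge\frac23Kw\ge0$. At a regular point this gives $w\le3/2$. Hence

$$\|u\|\le\sqrt n+2,\qquad n/3\le f_0\le f\le2n,\qquad\rho^2\ge n/9.$$

**Lemma 5.3** *There is $C_1$ such that the following holds for $m\ge C_1\sqrt n$. Suppose that a step with $t\le\eta n$ from a regular iterate $x$ to $\hat x=x+\xi$ is accepted. Then it is a boundary step, $\hat x$ satisfies (R2) and (R3), and*

$$t\le t^*,\qquad t/4\le v-\hat v\le3t,\qquad E(\hat x)\le E(x)-Ared+21t. \tag{27}$$

*If in addition $P<K_1\Delta$, then $E(x)+K_0\Delta\le V_0$.*

*Proof.* The Jacobian is block diagonal. Thus $\hat z=p(B^2)z$, and the $(v,u)$-part of the step is $\xi_s=-q(S)g$, where

$$g=\frac fn\nabla f+\frac{b^2}n(0,u),\qquad S=\frac1n\big(\nabla f\,\nabla f^T+b^2\operatorname{diag}(0,I)\big).$$

We have $\|g\|\le b$ and $\|S\|\le2b^2/n$, so $t\|S\|\le1$. By (13), $\|\xi_s\|\le bt$ and

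$$\Big\|\xi_s+t\frac fn\nabla f\Big\|\le2\eta b^3t+\frac{b^2(\sqrt n+2)}n\,t\le\frac{at}{24}. \tag{28}$$

Since $1/3\le f/n\le2$, this proves $t/4\le v-\hat v\le3t$.

*Condition (R2).* Let $i<v+1$, so that $|u_i|\le24a<1/2$. If $i+1\le v$, then $u_i=\partial_{u_i}f=0$. The corresponding unit vector is then an eigenvector of $S$ orthogonal to $g$, so $\hat u_i=0$. Otherwise $|\partial_{u_i}f|\le a$, and (28) gives

$$|\hat u_i-u_i|\le3at\le12a(v-\hat v). \tag{29}$$

This proves (R2) for $\hat x$.

*The change of $E$.* Changing first $u$ and then $v$, and using (29), we find

$$f_0(v,u)-f_0(\hat v,\hat u)\le3a^2t+3(1+\pi a)t\le4t.$$

By convexity of the square, $f_0^2/n$ decreases by at most $16t$, and $b^2\|u\|^2/n$ by at most $2b^3t\|u\|/n\le t$. By (13) and (R3), $\|Bz'\|^2$ decreases by at most $4t$. So $J_0(x)-J_0(\hat x)\le21t$, which is the last inequality in (27).

*The bound on $t$.* Choose $i$ with $|v-i|\le1/2$. Then $\partial_{u_i}f=a\beta(v-i)\cos u_i\ge a/4$. By (28), $|\hat u_i-u_i|\ge at/24$, and so $w(\hat u)\ge at/24-2$. Also $f_0(\hat v,\hat u)\ge n/2-3\eta n-a\ge n/3$. Since $Ared>0$,

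$$K\Big(\frac{at}{36}-\frac43\Big)\le E(\hat x)\le K+21t\le K+\frac{Kat}{72}.$$

Thus $t\le168/a=t^*$. In particular $0\le p\le1$ on $[0,1/t^*]$, so (R3) is preserved.

*The type of exit.* Apply (13) to the blocks $(v,u)$ and $z'$. The contribution of $z''$ to $P$ is at most $\|Bz''\|^2\le K$. Hence

$$P\le(2b^2+4)t^*+K.$$

By (26), this excludes tolerance and cap exits when $C_1$ and $n$ are large.

*The case $P<K_1\Delta$.* From $\Delta^2\le tP$ we get $\Delta<K_1t\le K_1t^*$. By (28), $\|\nabla f\|\le3K_1+3$, so $K\|\nabla w\|\le4K_1$. In particular $\|\nabla w\|<1$. Therefore $w=\frac12\|\nabla w\|^2$ and

$$(f^2-f_0^2)/n\le4Kw\le32K_1^2/K\le1.$$

Put $Z=\|Bz''\|^2\ge\|z''\|^2/t^*$. If $Z>0$, apply (8) with $h=-\min\{1,\Delta/\|z''\|\}\,z''$. This is allowed because $G'$ is injective, by the proof of Lemma 5.2. We obtain

$$2K_1\Delta>2P\ge\min\{Z,\ \Delta\sqrt{Z/t^*}\}.$$

In either case $Z\le4K_1^2t^*$. Consequently $E+K_0\Delta\le1+4K_1^2t^*+K_0K_1t^*\le V_0$. Q.E.D.

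**Lemma 5.4** *Let $m\ge C_1\sqrt n$. Suppose that $m\le D/2$, or that the original radius satisfies $\Delta_1\le c_0R$ with $c_0=\tau^2\eta/72$. Then every run reaches an iterate with $v<n/2$. The accepted steps leading to the first such iterate satisfy*

$$t_k\le t^*,\qquad\sum_kt_k\ge n/6. \tag{30}$$

*Proof.* We first show that $t\le\eta n$ for all trial steps up to and including the first accepted one. These steps start from $\bar x$, and their radii decrease. If $\Delta_1\le c_0R$, the claim follows from (26).

If $m\le D/2$, apply (24) to $U(\theta)=q(n\sin^2\theta)\sin\theta$, which has $U'(0)=t$. The Cauchy–Schwarz inequality, (14) and (25) give

$$t^2\le\frac{D^2}n\sum_{\text{Group I}}\nu_j\lambda_jq(\lambda_j)^2\le\frac{D^2}n\|A\xi\|^2\le\frac{8D^2}n\,t\le\eta n\,t.$$

So in this case the cap enforces $t\le\eta n$, however large the radius is.

The run terminates by Theorem 4.1, and it cannot stop at a regular point. Hence some step is accepted. By Lemma 5.3, the first accepted step is a boundary step with $t\le t^*$. By (14) and (25), its radius satisfies $\Delta^2\le tP\le8t^2$. At this iteration, therefore,

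$$V_k:=E(x_k)+K_0\Delta_k\le2t^*+3K_0t^*\le K.$$

Suppose now that $x_k$ is regular and $V_k\le K$. Then $\Delta_k\le K$, so $t_k\le\eta n$ by (26). We show that $V_{k+1}\le K$.

A rejected step leaves $x_k$ unchanged and decreases $V_k$. An accepted step has $t_k\le4(v_k-v_{k+1})\le4\Delta_k$, and so

$$E(x_{k+1})\le E(x_k)-Ared_k+84\Delta_k.$$

If it is unsuccessful, then $V_{k+1}\le V_k$, because $(1-\tau_4)K_0=84$. If it is successful, then

$$V_{k+1}\le V_k-\tau_2P_k+\tau_1K_0\Delta_k=V_k-\tau_2(P_k-K_1\Delta_k).$$

For $P_k\ge K_1\Delta_k$ this is at most $V_k$. Otherwise Lemma 5.3 gives $V_k\le V_0$, and then $V_{k+1}\le(1+\tau_1)V_k\le K$.

By induction, the iterates are regular until $v<n/2$, and the run cannot stop earlier. Now (30) follows from (27). Q.E.D.

### 5.4 Counting the CG steps

Lemma 5.4 forces at least a multiple of $n$ accepted steps. We now show that their total cost is larger by a factor of order $\sqrt n$.

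**Theorem 5.5** *Under the hypotheses of Lemma 5.4, every run performs at least $n^{3/2}/(20\sqrt{t^*})$ CG steps in its accepted iterations.*

*Proof.* Let $\Pi$ be the product of the polynomials $p$ of the accepted steps in (30). Its degree $N$ is the number of CG steps in these iterations. We may assume $N<n^2$.

Each factor has positive zeros whose reciprocals add up to $t_k$. Since $1+s\ge2^s$ on $[0,1]$, (30) gives

$$\Pi(-1/t^*)\ge\prod_k(1+t_k/t^*)\ge2^{\,n/(6t^*)}. \tag{31}$$

After these steps $z=\Pi(B^2)\bar z$. As $J$ is nonincreasing, $\|Bz\|^2\le3n$. Hence $\Pi(\lambda_j)^2\le12n^8$ at every node of Group II. For these nodes, the numbers $1-2\lambda_j/n$ are the zeros of $T_{n^2}$. Discrete orthogonality therefore gives

$$\Pi(\lambda)=\sum_{i=0}^N\alpha_iT_i(1-2\lambda/n),\qquad|\alpha_i|\le2\sqrt{12}\,n^4\le7n^4.$$

Since $T_i(1+2s)=\cosh(2i\operatorname{arsinh}\sqrt s)\le\exp(2i\sqrt s)$ for $s\ge0$,

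$$\Pi(-1/t^*)\le7n^6\exp\big(2N/\sqrt{nt^*}\big). \tag{32}$$

Comparing (31) with (32), we obtain

$$N\ge\frac{\log2}{12\sqrt{t^*}}\,n^{3/2}-\frac{\sqrt{nt^*}}2\log(7n^6).$$

This proves the claim for large $n$. Q.E.D.

*Proof of Theorem 2.4.* The upper bound is Theorem 4.1. For the lower bound, recall that $n$ and $D$ are of order $\delta^{-1}$. If $m<C_1\sqrt n$, then (5) is at most $C\delta^{-2}/m$, and Proposition 5.1 applies. Otherwise (5) is at most $C\delta^{-3/2}$, and Theorem 5.5 applies. Q.E.D.

**Remark 5.6** *The lower bound counts only accepted iterations, so reusing the CG path after a rejection does not avoid it. The radii in (7) may be chosen with full knowledge of the problem. The constants $d$, $L$ and $R$ may be arbitrarily small, so the effect also occurs for weak nonlinearities and close initial guesses.*

## 6 Removing One of the Safeguards

**Proposition 6.1** *Suppose that (6) holds, $\Delta_1>2R$ and $m\ge4R/(\tau\delta)$. Then $c/\delta\le W(\delta,m)\le C/\delta$.*

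*Proof.* Lemma 3.2 excludes cap exits. As long as the radius exceeds $2R$, there is no boundary exit either, so $P\ge(1-\tau^2)\rho^2$. By (19) and (6), the step is successful. Hence the radius never decreases, and $\rho_k$ falls by a fixed factor in each iteration. Lemma 3.2 gives $\sum l_k\le C\sum\rho_k^{-1}\le C/\delta$.

For the lower bound, use the problem of Proposition 5.1 built for the cap $\lfloor c/\delta\rfloor$. Its first inner loop takes at least that many steps. Q.E.D.

**Proposition 6.2** *Suppose that (6) holds and $m\le1/\delta$. If the boundary test is removed and every step is accepted, then the work is at most $C\delta^{-2}m^{-1}\log^2\delta$.*

*Proof.* Lemma 3.1 and (19) remain valid. Consider a cap exit. The zeros of $p=p_m$ lie in $(0,1]$, so $t\ge1$. Take $\varphi_\sigma$ and $\mu$ from (21) with $\sigma^2=1/(2t)$. We claim that $\mu\ge c\delta$, and for this we may assume $\mu\le1/4$.

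On $[0,\sigma^2]$ the polynomial $\varphi_\sigma$ is convex and positive, so

$$\varphi_\sigma(\lambda)\le1-\tfrac32t\lambda\le(1-t\lambda)(1-t\lambda/2)\le p(\lambda)(1-\lambda/2).$$

On $[\sigma^2,1]$ we have $|\varphi_\sigma|\le\mu$. Thus $\varphi_\sigma^2\le p^2(1-\lambda/2)+\mu^2$ on $[0,1]$, and the minimization property of CG gives $\|A^*r_m\|^2\le2\mu^2\rho^2$. On the other hand $\|r_m\|>\tau\rho$, so (11) gives $R\|A^*r_m\|\ge\tau^2\rho^2/2$. The claim follows.

Since $\mu\le2\exp(-2m\sigma)$, we obtain $t\ge cm^2/\log^2\delta$. By (15), $\sum t_k\le C\delta^{-2}$. The number $M$ of cap exits is therefore at most $C(m\delta)^{-2}\log^2\delta$.

By (19), a cap step multiplies $\rho$ by at most $2$, and a tolerance step multiplies it by at most $\tau+d/(1-d)$. The latter number is less than one by (6). So there are at most $C(M+|\log\delta|)$ outer iterations, each with at most $m$ CG steps. As $m\le1/\delta$, the result follows. Q.E.D.

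## 7 Conclusion

Under Assumptions 1.1 and 1.2, the $\delta^{-2}$ estimate of Wang and Yuan can be improved to $\delta^{-3/2}$, even when every inner step is counted. A cap of order $\delta^{-1/2}$ achieves this. No cap up to $c/\delta$ and no radius update permitted by (7) gives a better order.

If also (6) holds and $\Delta_1>2R$, the worst-case work is

$$W(\delta,m)\asymp\begin{cases}\delta^{-2}/m,&1\le m\le\delta^{-1/2},\\ \delta^{-3/2},&\delta^{-1/2}\le m\le c/\delta,\\ \delta^{-1},&m\ge C/\delta.\end{cases}$$

It thus drops by a factor of order $\delta^{-1/2}$ while the cap changes only by a constant factor. We have not located the transition inside this window.

These are asymptotic worst-case results. The examples depend on $\delta$, their constants are far from optimized, and we have assumed neither a source condition nor a decay rate for the singular values.
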